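\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\title{On uniform limits of functions computed locally on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A superposition of bivariate functions along a binary tree satisfies one second order PDE for each triple of variables. Farhoodi, Filom, Jones and Kording proved that these equations locally characterize non-degenerate analytic superpositions. Here, we determine how much the equations say about a function that is merely smooth. The answer depends on the shape of the tree. For a caterpillar, the smooth solutions are uniformly dense among all continuous functions. For every other tree they are not, and we give a quadratic polynomial at distance exactly $1$ from them. More precisely, a $C^2$ function with non-vanishing partial derivatives is a uniform limit of smooth solutions if and only if it satisfies an explicit weaker system of PDEs, each involving four variables. The number of constraints lost in the limit is governed by the imbalance of the tree. The loss already occurs for Gevrey solutions converging in every H\"older norm of exponent below one. It does not occur for analytic solutions, or for convergence in $C^1$.
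\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A binary tree with labeled leaves is a plan for building a function of many variables out of functions of two. Whether a given function can be built according to the plan is a question about unknown functions at the nodes, and it is useful to replace it with a test that involves only the given function. Such a test is provided in \cite{FFJK19}: a system of partial differential equations (PDEs) which is necessary for representability, and locally sufficient for analytic functions under a non-vanishing condition. That paper also proposes to study the approximation of continuous functions by solutions of its system.

Here we ask how far this characterization extends beyond analytic functions. Two facts were known. There is a smooth solution in three variables with no representation near the origin \cite[\S5.3]{FFJK19}. On the other hand, smooth solutions do have local representations wherever the non-vanishing condition holds \cite{FKF21}. One might thus expect a smooth solution to differ from a superposition only through accidents at degenerate points. We show that the failure is much larger, and we measure it exactly by finding the equations that survive in uniform limits of smooth solutions.

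\textbf{Related mathematical background.} Differential tests for composite structure go back at least to Leontief \cite{Leo47}. Buck treated the format $g(f(x,y),z)$ and gave criteria for uniform limits of such superpositions \cite{Buc79}. Our results relate to other earlier work in the following ways.
\begin{itemize}
\item Differential equations with a dense set of smooth solutions were constructed by Buck \cite{Buc81} and Rubel \cite{Rub81}. We borrow Rubel's device of joining solutions where they are constant. Those equations were designed to have many solutions, whereas ours are prescribed by the tree, and whether density holds depends on the tree. The general theme of rigidity against flexibility under uniform limits is that of \cite{Gro86}.
\item In economics, a function is called \textit{implicitly separable} if each of its level sets decomposes, with inner functions that may vary with the level \cite{BDS91}. The equations that survive express a property of this kind, and we claim no novelty for that property. To the best of our knowledge, its role as the uniform closure of Leontief's condition is new.
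\item Our lower bound uses a local version of Riguet's \textit{difunctional} relations \cite{Rig48}, together with classical dimension theory. The latter includes the covering theorem that Ostrand proved in his work on Hilbert's $13^{\rm th}$ problem \cite{Ost65}.
\end{itemize}

\textbf{Neuroscience motivation.} In \cite{FFJK19} the tree models a dendrite. Models of dendrites often contain thresholds and saturation, so their input-output functions are neither analytic nor non-degenerate. For such functions, we would like to know what can be concluded from the fact that the response to small perturbations is everywhere consistent with a given morphology.

The results are stated in \S\ref{outline} and their scope is discussed in \S\ref{discussion}. Definitions are collected in \S\ref{tree functions}. The proofs concerning smooth solutions occupy \S\ref{smooth}, and analytic solutions are treated in \S\ref{analytic}.

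\section{Outline and overview of main results}\label{outline}
Let $T$ be a rooted binary tree whose leaves are labeled by distinct variables $x_1,\dots,x_n$. We work on the cube $Q=I^n$, where $I=[-1,1]$. The constraints of \cite[Theorem 2.2]{FFJK19} are the \textit{three-point equations}
\begin{equation}\label{three}
F_{x_ix_l}F_{x_j}=F_{x_jx_l}F_{x_i},
\end{equation}
imposed whenever some sub-tree contains $x_i,x_j$ but not $x_l$. By a \textit{solution} we mean a function satisfying all of them on $Q$. Among the solutions are the \textit{local tree functions}, that is, the smooth functions which near every point of $Q$ are superpositions of smooth functions along $T$. We denote their set by $\cL(T)$.

Consider first the format $g(f(x,y),z)$. Equation \eqref{three} says that the level curves of $F(\cdot,\cdot,z)$ do not move as $z$ varies. Suppose, however, that the graph of $F(\cdot,\cdot,z)$ is a staircase, with plateaus separated by cliffs. As $z$ varies, a new cliff can grow on a plateau while an old one fades away. No cliff ever moves, yet in this manner the staircase can follow any motion. The construction can be iterated along a \textit{caterpillar}, that is, a tree with only one pair of sibling leaves. Our first theorem says that caterpillars are the only trees with this much freedom.

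\begin{theorem}\label{dichotomy}
Let $T$ be a binary tree with $n\geq3$ leaves.
\begin{enumerate}[(a)]
\item If $T$ is a caterpillar, every continuous function on $Q$ is a uniform limit of local tree functions.
\item Otherwise, let $\{x_i,x_j\}$ and $\{x_k,x_l\}$ be two different pairs of sibling leaves. Every solution $F$ of class $C^4$ satisfies
$$
\max_Q\big|F-(x_ix_k+4x_j+2x_l)\big|\geq1,
$$
with equality for the tree function $F=4x_j+2x_l$.
\end{enumerate}
\end{theorem}

So for a general tree, a part of the system \eqref{three} passes to the limit. To identify it, we introduce the \textit{four-point equations}
\begin{equation}\label{four}
\big(G_{x_ix_k}G_{x_j}-G_{x_jx_k}G_{x_i}\big)G_{x_l}
=\big(G_{x_ix_l}G_{x_j}-G_{x_jx_l}G_{x_i}\big)G_{x_k},
\end{equation}
imposed whenever the pairs $\{x_i,x_j\}$ and $\{x_k,x_l\}$ lie in two disjoint sub-trees. The three-point equations make both sides of \eqref{four} vanish, whereas \eqref{four} only asks them to agree. A caterpillar has no four-point equations.

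\begin{theorem}\label{main}
Let $T$ be a binary tree, and let $G$ be a $C^2$ function none of whose first partial derivatives has a zero in $Q$. The following are equivalent.
\begin{enumerate}[(i)]
\item $G$ is a uniform limit on $Q$ of $C^4$ solutions of the three-point equations.
\item $G$ satisfies the four-point equations on $Q$.
\item $G$ is a uniform limit on $Q$ of local tree functions with uniformly bounded gradients.
\end{enumerate}
\end{theorem}

In (iii) the convergence automatically holds in $C^{\alpha}$ for every $\alpha<1$. In both theorems, the approximating functions and their local nodes can be taken in the Gevrey class of any prescribed order greater than one. The next proposition shows that one cannot pass to the endpoint of either scale.

\begin{proposition}\label{endpoints}
A $C^2$ function $G$ satisfies all of the three-point equations if it is, on $Q$,
\begin{enumerate}[(a)]
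\item a uniform limit of analytic solutions; or
\item a uniform limit of global superpositions along $T$ of continuous functions; or
\item a limit in $C^1$ of $C^2$ solutions.
\end{enumerate}
\end{proposition}

The two systems are best compared through the ratios
$$
\kappa_{ij}=\frac{G_{x_ix_j}}{G_{x_i}G_{x_j}}\qquad(i\neq j)
$$
from \cite[\S5.4]{FFJK19}. In terms of these, \eqref{three} reads $\kappa_{il}=\kappa_{jl}$, and \eqref{four} reads
\begin{equation}\label{kappa}
\kappa_{ik}+\kappa_{jl}=\kappa_{il}+\kappa_{jk}.
\end{equation}

\begin{example}\label{voltage}
A passive compartment with leak conductance $g_0$, synaptic conductances $1+x_i$ and distinct positive reversal potentials $E_i$ has the steady voltage
$$
V=\frac{\sum_iE_i(1+x_i)}{D},\qquad D=g_0+\sum_i(1+x_i).
$$
Take $g_0$ so large that $V<\min_iE_i$ on $Q$. Then $V_{x_i}=(E_i-V)/D>0$ and $V_{x_ix_j}=-(V_{x_i}+V_{x_j})/D$. Hence
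$$
\kappa_{ij}=-\frac1{E_i-V}-\frac1{E_j-V}.
$$
Thus $V$ violates every three-point equation of every tree at every point, while it satisfies \eqref{kappa} for all quadruples. For every tree, $V$ is therefore a uniform limit of local tree functions, and it is at positive distance from the global ones.
\end{example}

Generically, $\binom{n-1}2$ of the three-point equations are independent, whatever the shape of $T$ \cite[\S5.4]{FFJK19}. The number that survive does depend on the shape. Let $S(T)$ be the sum of the distances from the root to the leaves, a measure of imbalance known as the Sackin index \cite{Sac72}.

\begin{corollary}\label{count}
Consider the $2$-jets at the origin whose first derivatives are all non-zero. Such a jet belongs to a $C^2$ function that is a uniform limit of smooth solutions on some cube about the origin if and only if it satisfies \eqref{four}. These jets form a submanifold of co-dimension
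$$
\binom n2+n-1-S(T).
$$
\end{corollary}

For the symmetric tree with four leaves, one constraint out of three survives. For the complete binary tree with $n=2^d$ leaves, the number lost is only $n\log_2n-2n+2$.

\section{Discussion}\label{discussion}
Testing the equations \eqref{three} at every point, or even exhibiting a representation near every point, does not show that a smooth function is close to a tree function. For a caterpillar, the test puts no restriction at all on values known to finite precision. For a large balanced tree, all but a small fraction of the constraints remain in force. The decisive feature is a node both of whose inputs already depend on several variables.

The non-vanishing hypothesis in Theorem \ref{main} concerns only the limit $G$, and nothing of the sort is assumed about the approximating solutions. The hypothesis cannot be removed. Indeed, by Theorem \ref{dichotomy}(a) there is a local tree function $G$ for the caterpillar $(((x_1,x_2),x_3),x_4)$ within $\frac12$ of $x_1x_3+4x_2+2x_4$. It satisfies the four-point equation of the tree $((x_1,x_2),(x_3,x_4))$, since both sides vanish. By Theorem \ref{dichotomy}(b), it is not a limit of smooth solutions for the latter tree.

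Two questions are left open. We do not know whether the non-vanishing hypothesis can be dropped when $G$ is analytic. Also, our lower bound assumes four derivatives in order to apply Sard's theorem, and we do not know whether it holds for solutions of class $C^2$ or $C^3$.

\section{Tree functions}\label{tree functions}
\begin{definition}
If $T$ is a single leaf, a \textit{superposition along} $T$ is any function of its variable. Otherwise, let $T_1,T_2$ be the two sub-trees below the root, with vectors of variables $\x$ and $\y$. A superposition along $T$ is then a function $g(f(\x),h(\y))$, where $f$ and $h$ are superpositions along $T_1$ and $T_2$. The set $\cL(T)$ consists of the smooth functions on $\R^n$ that agree, on a neighborhood of each point of $Q$, with a superposition along $T$ of smooth functions.
\end{definition}

If $F\in\cL(T)$ and $\phi:\R\to\R$ is smooth, then $\phi\circ F\in\cL(T)$.

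\medskip
\textbf{Terminology.}
\begin{itemize}
\item A \textit{sub-tree} consists of a vertex and all of its descendants.
\item Lipschitz constants refer to the norm $|\cdot|_1$ on $Q$. A smooth function is thus $K$-Lipschitz exactly when its partial derivatives are bounded by $K$ on $Q$.
\item $\cB_K(T)$ is the set of uniform limits on $Q$ of $K$-Lipschitz members of $\cL(T)$. It is invariant under adding constants, and $\lambda\cB_K(T)\subseteq\cB_{\lambda K}(T)$ for $\lambda>0$.
\item A function $P$ \textit{dominates} a function $R$ if $R(\p)$ lies between $0$ and $P(\p)$, endpoints included, at every point $\p$.
\end{itemize}

\medskip
\textbf{Convention.} A function said to be $C^k$ or analytic on a cube is so on a neighborhood of the cube. We write $Q=X\times Y$ according to the splitting $(\x,\y)$ at the root, and $\one$ for a vector of ones of the appropriate length. We fix a smooth function $\vartheta$ with
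$$
\vartheta=0\ \text{ on }(-\infty,-\tfrac14],\qquad
\vartheta=1\ \text{ on }[\tfrac14,\infty),\qquad 0\leq\vartheta'\leq3.
$$
Every member of $\cL(T)$ constructed below, and each of its local nodes, is a finite composition of polynomials and $\vartheta$. Gevrey classes are closed under composition, and each Gevrey class of order greater than one contains such a $\vartheta$. This accounts for the assertion following Theorem \ref{main}.

\section{Smooth function setting}\label{smooth}
\subsection{The case of caterpillars}
We approximate a function one level at a time.

\begin{definition}
A \textit{$(K,\epsilon)$-step} for a continuous function $R$ on $Q$ is a $\frac K\epsilon$-Lipschitz function $S\in\cL(T)$ with values in $[0,1]$, which is $0$ on a neighborhood in $\R^n$ of $\{R\leq-\epsilon\}$ and $1$ on a neighborhood of $\{R\geq\epsilon\}$.
\end{definition}

\begin{lemma}\label{steps}
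Let $R$ and $G$ be continuous on $Q$.
\begin{enumerate}[(a)]
\item If some $P\in\cB_K(T)$ dominates $R$, then $R$ has a $(3K,\epsilon)$-step for every $\epsilon>0$.
\item If $G-c$ has a $(K,\epsilon)$-step for all $c\in G(Q)$ and $\epsilon\in(0,1)$, then $G\in\cB_{3K}(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\vartheta(F/\epsilon)$, where $F\in\cL(T)$ is $K$-Lipschitz and $|F-P|<\epsilon/2$ on $Q$.

For (b), let $c_j=\min G+3j\epsilon$, $0\leq j\leq J$, be all the numbers of this form in $G(Q)$. Choose a $(K,\epsilon)$-step $S_j$ for $G-c_j$ and set
$$
F=c_0+3\epsilon\sum_{j=1}^JS_j.
$$
At a point $\p\in Q$ at most one index has $|G(\p)-c_j|<\epsilon$, and all the other steps are constant near $\p$. So near $\p$ the function $F$ is constant or differs from a single $3\epsilon S_j$ by a constant. It follows that $F\in\cL(T)$ and that $F$ is $3K$-Lipschitz. If $c_m\leq G(\p)<c_m+3\epsilon$, then $S_j(\p)=1$ for $j<m$ and $S_j(\p)=0$ for $j>m+1$. Hence $|F-G|\leq6\epsilon$.
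\end{proof}

The next lemma carries out the exchange of cliffs described in \S\ref{outline}. Let $T^+$ be the tree obtained from $T$ by collapsing $T_2$ to a single leaf $z$.

\begin{lemma}\label{exchange}
Let $K\geq1$, and let $\Phi(\x,z)$ be continuous on $X\times I$ and $K$-Lipschitz in $z$. Suppose that $\Phi(\cdot,z)\in\cB_K(T_1)$ for every $z$. Then $\Phi\in\cB_{45K}(T^+)$. If moreover $h\in\cB_K(T_2)$ takes values in $I$, then $\Phi(\x,h(\y))\in\cB_{45K^2}(T)$.
\end{lemma}

\begin{proof}
Fix $c\in\R$ and $\epsilon\in(0,1)$. Put $N=\lceil4K/\epsilon\rceil\leq5K/\epsilon$ and $z_j=j/N$ for $|j|\leq N$. On each interval $[z_j,z_{j+1}]$ the function $\Phi(\x,\cdot)$ varies by at most $\epsilon/4$. Lemma \ref{steps}(a) provides a $(3K,\epsilon/4)$-step $S_j\in\cL(T_1)$ for
$$
R_j=\Phi(\cdot,z_j)-c-(-1)^j\frac\epsilon2.
$$
Because of the alternating sign, $|R_{j+1}-R_j|\geq3\epsilon/4$ everywhere. So $|R_j|$ and $|R_{j+1}|$ are never both below $\epsilon/4$, and near each point of $X$ one of $S_j,S_{j+1}$ is constant. Define
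$$
S(\x,z)=S_{-N}(\x)+\sum_{j=-N}^{N-1}\lambda_j(z)\big(S_{j+1}(\x)-S_j(\x)\big),
\qquad\lambda_j(z)=\vartheta\big(Nz-j-\tfrac12\big).
$$
For $z$ in a neighborhood of $[z_j,z_{j+1}]$ this reduces to
\begin{equation}\label{convex}
S=(1-\lambda_j(z))S_j(\x)+\lambda_j(z)S_{j+1}(\x).
\end{equation}
Locally, then, $S$ is a smooth function of $z$ and of just one of $S_j,S_{j+1}$. Therefore $S\in\cL(T^+)$. By \eqref{convex} we have $0\leq S\leq1$, the derivatives of $S$ in $\x$ are bounded by $12K/\epsilon$, and $|S_z|\leq3N\leq15K/\epsilon$.

If $z\in[z_j,z_{j+1}]$ and $\Phi(\x,z)\leq c-\epsilon$, then both $R_j(\x)$ and $R_{j+1}(\x)$ are at most $-\epsilon/4$, so $S=0$ near $(\x,z)$. Likewise $S=1$ near any point where $\Phi\geq c+\epsilon$. Thus $S$ is a $(15K,\epsilon)$-step for $\Phi-c$, and Lemma \ref{steps}(b) gives the first claim.

For the second, approximate $\Phi$ by a $45K$-Lipschitz $\tilde\Phi\in\cL(T^+)$, and approximate $h$ within $\delta$ by a $K$-Lipschitz $\tilde h\in\cL(T_2)$. After dividing $\tilde h$ by $1+\delta$ we have $\tilde h(Y)\subseteq I$. The functions $\tilde\Phi(\x,\tilde h(\y))$ then belong to $\cL(T)$, are $45K^2$-Lipschitz, and approximate $\Phi(\x,h(\y))$.
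\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}(a)]
We claim that for $K\geq1$ every $K$-Lipschitz function on $Q$ lies in $\cB_{45^{n-1}K}(T)$. For a single leaf this follows from approximation by Bernstein polynomials, which does not increase the Lipschitz constant. The root of a caterpillar has a leaf as one child, and a smaller caterpillar or a leaf as the other. So the inductive step is the first claim of Lemma \ref{exchange}. Finally, Lipschitz functions are dense in $C(Q)$.
\end{proof}

\subsection{The case of the symmetric tree with four leaves}
In this subsection $\x=(s,u)$ and $\y=(t,v)$. The three-point equations of the tree $((s,u),(t,v))$ are
\begin{equation}\label{quartet}
\begin{aligned}
\det\big(\nabla_\x F,\partial_t\nabla_\x F\big)&=\det\big(\nabla_\x F,\partial_v\nabla_\x F\big)=0,\\
\det\big(\nabla_\y F,\partial_s\nabla_\y F\big)&=\det\big(\nabla_\y F,\partial_u\nabla_\y F\big)=0.
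\end{aligned}
\end{equation}
They are invariant under invertible affine changes of $\x$, of $\y$, and of the values of $F$. The following proposition is the source of all rigidity in Theorems \ref{dichotomy} and \ref{main}. It assumes no bound on the derivatives of $F$, from above or from below.

\begin{proposition}\label{rectangle}
Let $F$ be a $C^4$ solution of \eqref{quartet} on $I^4$ with $|F-4u-2v|<2$. Then there are points $\x^\pm=(\pm1,u^\pm)$ and $\y^\pm=(\pm1,v^\pm)$ of $I^2$ such that
$$
F(\x^+,\y^+)=F(\x^+,\y^-)=F(\x^-,\y^+)=F(\x^-,\y^-).
$$
\end{proposition}

We shall partition a level set of $F$ into products of connected sets, show that these form a family of dimension at most one, and deduce that one of them is large. The following classical facts are needed. In (D1)--(D3) all spaces are compact and metrizable.
\begin{enumerate}
\item[(D1)] The space of connected components of a space has dimension at most $0$. A finite union of closed sets of dimension at most $1$ has dimension at most $1$ \cite{HW41}.
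\item[(D2)] A space admitting a continuous real function with fibers of dimension at most $0$ has dimension at most $1$ \cite[Theorem VI 7]{HW41}.
\item[(D3)] Every open cover of a space of dimension at most $1$ is refined by a finite closed cover that splits into two families, each consisting of pairwise disjoint sets. (Shrink the open cover provided by \cite{Ost65}.)
\item[(D4)] Continuous functions $\psi_1,\dots,\psi_m$ on $I^m$ with $\pm\psi_i>0$ on the face $x_i=\pm1$ have a common zero. This is the Poincar\'e--Miranda theorem \cite{Kul97}.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{rectangle}]
By Sard's theorem, almost every number is a regular value of the restriction of $F$ to each open face of $I^4$, including the interior and the vertices. After subtracting a small constant from $F$, which preserves the hypothesis, we may assume that $0$ is such a value. Put
$$
H=\{\p\in I^4:F(\p)=0\},\quad H_\y=\{\x:(\x,\y)\in H\},\quad H^\x=\{\y:(\x,\y)\in H\}.
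$$

\textit{Step 1: Local structure.} Let $\p\in H$. By regularity, there is a coordinate $\xi$ with $|\xi(\p)|<1$ and $F_\xi(\p)\neq0$. Suppose it is one of $s,u$, call the other one $\eta$, and write $\x=(\xi,\eta)$. By the Implicit Function Theorem, $\p$ has a closed box neighborhood $N=J_1\times J_2\times Y_0$ in $I^4$ on which $F_\xi\neq0$, and such that $H\cap N$ is the graph $\xi=\varphi(\eta,\y)$ of a function $\varphi:J_2\times Y_0\to J_1$. By \eqref{quartet}, the ratio $m=-F_\eta/F_\xi$ is independent of $\y$ on $N$. So all the functions $\varphi(\cdot,\y)$ solve the same ordinary differential equation $d\xi/d\eta=m(\xi,\eta)$, and two of them that agree at one point agree on $J_2$. Consequently, within $N$,
\begin{equation}\label{corner}
(\x,\y),\ (\x',\y),\ (\x,\y')\in H\quad\Longrightarrow\quad(\x',\y')\in H.
\end{equation}
If $\xi$ is one of $t,v$, the same argument applies with $\x$ and $\y$ interchanged, using the second line of \eqref{quartet}. The conclusion \eqref{corner} is symmetric under this interchange. By compactness there is a $\delta>0$ such that \eqref{corner} holds whenever $|\x-\x'|<\delta$ and $|\y-\y'|<\delta$.

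\textit{Step 2: Blocks.} Given $(\x,\y)\in H$, let $C$ be the component of $\x$ in $H_\y$, and $D$ the component of $\y$ in $H^\x$. We call $C\times D$ the \textit{block} of $(\x,\y)$, and claim that it lies in $H$. Any points of $C$ and $D$ can be reached by chains $\x=\x_0,\dots,\x_a$ in $C$ and $\y=\y_0,\dots,\y_b$ in $D$ with steps shorter than $\delta$. All of $(\x_i,\y_0)$ and $(\x_0,\y_j)$ lie in $H$. By \eqref{corner} and induction on $i+j$, so do all of $(\x_i,\y_j)$. This proves the claim.

The block of a point is therefore the largest product of two connected sets that contains the point and lies in $H$. It follows that the blocks partition $H$. Belonging to the same block is a closed relation: any sequence of blocks has a subsequence converging in the Hausdorff metric to a product of two continua in $H$, and that product lies in a block. So the space $\Gamma$ of blocks is compact and metrizable. Let $\pi:H\to\Gamma$ be the quotient map.

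\textit{Step 3: The space of blocks has dimension at most one.} Finitely many of the sets $\pi(H\cap N)$ from Step 1 cover $\Gamma$. By (D1) it suffices to treat one of them, and by symmetry we may use the notation of Step 1. Fix $\eta_0\in J_2$ and let
$$
\Sigma=H\cap N\cap\{\eta=\eta_0\}.
$$
The graph of $\varphi(\cdot,\y)$ is a connected subset of $H_\y$, so $\pi(H\cap N)=\pi(\Sigma)$. Suppose two points $(\xi,\eta_0,\y)$ and $(\xi',\eta_0,\y')$ of $\Sigma$ are in the same block. Since the block is a product, $(\xi',\eta_0,\y)\in H\cap N$, and hence $\xi'=\varphi(\eta_0,\y)=\xi$. Thus the coordinate $\xi$ descends from the compact set $\Sigma$ to a continuous function on $\pi(\Sigma)$.

The fiber of this function over $\xi_0$ is contained in $\pi(\{\x\}\times H^\x)$, where $\x=(\xi_0,\eta_0)$. Two points of $\{\x\}\times H^\x$ are in the same block exactly when they are in the same component of this set. Its image under $\pi$ is therefore homeomorphic to the space of components of $H^\x$. Now (D1) and (D2) give $\dim\pi(\Sigma)\leq1$.

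\textit{Step 4: Some block is large.} No block meets both faces $v=\pm1$. Otherwise $H$ would contain points of both faces with the same $\x$, which would give $|4u+2|<2$ and $|4u-2|<2$ for the same $u$.

Suppose, for a contradiction, that every block also misses one of the four faces $s=\pm1$, $t=\pm1$. Missing a given face is an open condition on $\Gamma$. We apply (D3) and pull back by $\pi$. This covers $H$ by two finite families of closed sets, pairwise disjoint within each family, such that every member misses one of the faces $v=\pm1$ and one of the faces $s=\pm1$, $t=\pm1$.

Assign to each member of the first family a $v$-face that it misses, and to each member of the second family an $s$- or $t$-face that it misses. For $w\in\{s,t,v\}$, let $W_w^\pm$ be the union of the members assigned to the face $w=\mp1$. The closed sets
$$
W_w^+\cup\{w=1\}\qquad\text{and}\qquad W_w^-\cup\{w=-1\}
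$$
are disjoint. Choose a continuous function $\psi_w$ on $I^4$ which is $1$ on the former and $-1$ on the latter. By hypothesis, $\pm F>0$ on the face $u=\pm1$. So (D4) gives a common zero of $\psi_s,F,\psi_t,\psi_v$. This is a point of $H$ outside all six sets $W_w^\pm$, although these sets cover $H$.

Hence some block $C\times D$ meets all four faces $s=\pm1$, $t=\pm1$. Choose $\x^\pm\in C$ and $\y^\pm\in D$ accordingly.
\end{proof}

For four points as in the proposition and a function $G$, we write
$$
\Delta G=G(\x^+,\y^+)-G(\x^+,\y^-)-G(\x^-,\y^+)+G(\x^-,\y^-).
$$

\begin{proof}[Proof of Theorem \ref{dichotomy}(b)]
Put $(s,u,t,v)=(x_i,x_j,x_k,x_l)$ and set the other variables to zero. The restriction of $F$ satisfies \eqref{quartet}. Let $G=st+4u+2v$ and suppose that $|F-G|<1$. Then Proposition \ref{rectangle} applies, and at the points it provides we have $\Delta F=0$ and $\Delta G=4$. This contradicts $|\Delta(G-F)|<4$. The case of equality is clear.
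\end{proof}

\subsection{Proof of the main theorem}
Local tree functions are solutions, so (iii) implies (i). We prove that (ii) is necessary for (i) and sufficient for (iii).

\medskip
\noindent\textbf{\underline{The proof of necessity}}

\noindent
Assume (i), and let $i,j,k,l$ be as in \eqref{four}. By continuity it suffices to verify \eqref{four} at an interior point $\p$ of $Q$. Freeze the other variables at their values at $\p$. The approximating solutions then satisfy \eqref{quartet} in $\x=(x_i,x_j)$ and $\y=(x_k,x_l)$. Choose affine coordinates $(s,u)$ and $(t,v)$ in these two planes, centered at $\p$, in which the differential of $G$ at $\p$ is $4\,du+2\,dv$. The $s$-axis has the direction of $(G_{x_j},-G_{x_i})$ and the $t$-axis that of $(G_{x_l},-G_{x_k})$. So \eqref{four} at $\p$ amounts to $G_{st}(\mathbf 0)=0$.

As $r\to0^+$ we have, uniformly for $\mathbf w\in I^4$,
$$
G^r(\mathbf w):=\frac{G(r\mathbf w)-G(\mathbf 0)}r=4u+2v+r\,q(\mathbf w)+o(r),
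$$
where $q$ is the quadratic term of the Taylor expansion of $G$. For each small $r$, rescaling a sufficiently close solution gives a solution $F^r$ of \eqref{quartet} with $|F^r-G^r|\leq r^2$ on $I^4$. Apply Proposition \ref{rectangle} to $F^r$. The equality of the four values forces $u^+-u^-=O(r)$ and $v^+-v^-=O(r)$. Writing $G_{\x\y}$ for the $2\times2$ matrix of mixed derivatives, we get
$$
0=\Delta F^r=r\,(\x^+-\x^-)^{\top}G_{\x\y}(\mathbf 0)\,(\y^+-\y^-)+o(r)=4r\,G_{st}(\mathbf 0)+o(r).
$$
Hence $G_{st}(\mathbf 0)=0$.\qed

\medskip
We turn to sufficiency. A reflection $x_i\mapsto-x_i$ affects neither (ii) nor (iii), so we may assume that all first partial derivatives of $G$ are positive. For $M\geq1$, let $\cG_M(T)$ be the set of $C^2$ functions that satisfy the four-point equations of $T$ and the bounds $M^{-1}\leq G_{x_i}\leq M$ on $Q$. We shall show that
\begin{equation}\label{goal}
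\cG_M(T)\subseteq\cB_K(T)\quad\text{for some $K\geq1$ depending only on $M$ and $T$.}
\end{equation}

\medskip
\noindent\textbf{\underline{Part I of the proof of sufficiency: Level sets of monotone functions.}}

\begin{lemma}\label{goursat}
Let $G\in\cG_M(T)$, with the variables split as $(\x,\y)$ at the root. If $G(\x,\y)=G(\x',\y)=G(\x,\y')=c$, then $G(\x',\y')=c$.
\end{lemma}

\begin{proof}
We may assume $\x\neq\x'$ and $\y\neq\y'$. Write $\x'-\x=\mathbf a-\mathbf b$, where $\mathbf a$ and $\mathbf b$ are its positive and negative parts. Both are non-zero by monotonicity. For $s\in[0,1]$ we have
$$
G(\x+s\mathbf a-\mathbf b,\y)\leq c\leq G(\x+s\mathbf a,\y).
$$
So there is a unique $\mu(s)\in[0,1]$ for which $\alpha(s)=\x+s\mathbf a-\mu(s)\mathbf b$ satisfies $G(\alpha(s),\y)=c$. By the Implicit Function Theorem, $\alpha$ is a $C^1$ path in $X$ from $\x$ to $\x'$. Similarly, there is a $C^1$ path $\beta$ in $Y$ from $\y$ to $\y'$ with $G(\x,\beta(t))=c$. The function $\phi(s,t)=G(\alpha(s),\beta(t))-c$ vanishes for $s=0$ and for $t=0$.

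Let $i$ run over the leaves of $T_1$ and $k$ over those of $T_2$, and fix $i_0,k_0$ among them. By \eqref{kappa}, $\kappa_{ik}=p_i+q_k$ for the continuous functions $p_i=\kappa_{ik_0}$ and $q_k=\kappa_{i_0k}-\kappa_{i_0k_0}$. The chain rule then gives
$$
\phi_{st}=\Big(\sum_ip_iG_{x_i}\alpha_i'\Big)\phi_t+\Big(\sum_kq_kG_{x_k}\beta_k'\Big)\phi_s.
$$
Since $\phi_t(0,t)=\phi_s(s,0)=0$, there is a constant $\Lambda>0$ such that $\omega=|\phi_{st}|$ satisfies
$$
\omega(s,t)\leq\Lambda\Big(\int_0^s\omega(s',t)\,ds'+\int_0^t\omega(s,t')\,dt'\Big).
$$
If $\omega_0$ is the maximum of $\omega(s,t)e^{-4\Lambda(s+t)}$ on $[0,1]^2$, this inequality yields $\omega_0\leq\omega_0/2$. So $\omega\equiv0$, and $\phi(1,1)=0$.
\end{proof}

\begin{lemma}\label{comparison}
Let $P$ be a $C^1$ function on a cube $I^m$ with at least one zero, all of whose partial derivatives are at least $M^{-1}$. Let $R$ be $L$-Lipschitz, non-decreasing in each variable, and zero wherever $P$ is zero. Then $LMP$ dominates $R$.
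\end{lemma}

\begin{proof}
Suppose $P(\p)\geq0$. As $P(-\one)\leq0$, the segment from $\p$ to $-\one$ contains a zero $\p'$ of $P$. The vector $\p-\p'$ has non-negative entries, so $|\p-\p'|_1\leq MP(\p)$. Since $R(\p')=0$, we get $0\leq R(\p)\leq LMP(\p)$. If $P(\p)\leq0$, use the segment from $\p$ to $\one$.
\end{proof}

\medskip
\noindent\textbf{\underline{Part II of the proof of sufficiency: Induction on the tree.}}

\noindent
For a single leaf, \eqref{goal} holds with $K=M$ by Bernstein approximation. Suppose it holds for $T_1$ and $T_2$ with a common constant $K$, and let $G\in\cG_M(T)$. Every $G(\cdot,\y)$ belongs to $\cG_M(T_1)$, and every $G(\x,\cdot)$ belongs to $\cG_M(T_2)$. Fix a level $c$. We shall construct an inner function $h(\y)$ adapted to this level.

For $\y\in Y$, let $\sigma(\y)$ be the unique $\sigma\in I$ minimizing $|G(\sigma\one,\y)-c|$. It is characterized by the requirement that one of the following holds:
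\begin{equation}\label{cases}
G(\sigma\one,\y)=c;\qquad \sigma=-1\text{ and }G(\sigma\one,\y)>c;\qquad\sigma=1\text{ and }G(\sigma\one,\y)<c.
\end{equation}
By monotonicity there is a unique $h(\y)\in I$ with
\begin{equation}\label{def h}
G\big(\sigma(\y)\one,h(\y)\one\big)=G\big(\sigma(\y)\one,\y\big).
\end{equation}

\textit{The function $h$ is Lipschitz.} Let $\sigma,h$ and $\sigma',h'$ denote the values at $\y$ and at $\y'$. If $\sigma<\sigma'$, then $G(\sigma\one,\y)\geq c\geq G(\sigma'\one,\y')$ by \eqref{cases}, and so $M^{-1}(\sigma'-\sigma)\leq M|\y-\y'|_1$. Thus $\sigma$ is $M^2$-Lipschitz. Subtracting the two instances of \eqref{def h} gives
$$
M^{-1}|h-h'|\leq M|\y-\y'|_1+2nM|\sigma-\sigma'|.
$$
Hence $h$ is $L$-Lipschitz with $L=3nM^4$.

\textit{The function $h$ is approximable on $T_2$.} For $\tau\in I$ put $\sigma_\tau=\sigma(\tau\one)$ and
$$
P_\tau(\y)=G(\sigma_\tau\one,\y)-G(\sigma_\tau\one,\tau\one).
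$$
Condition \eqref{cases} involves $\y$ only through the number $G(\sigma\one,\y)$. So each of the equations $h(\y)=\tau$ and $P_\tau(\y)=0$ implies $\sigma(\y)=\sigma_\tau$, and then implies the other. In other words, $h-\tau$ and $P_\tau$ have the same zeros.

It follows that $h$ is injective on any broken line from $-\one$ to $\one$ along which no coordinate decreases. As $h$ is continuous and $h(\pm\one)=\pm1$, it increases along such a line. So $h$ is non-decreasing in each variable. By Lemma \ref{comparison}, $h-\tau$ is dominated by $LMP_\tau$, which lies in $\cB_{LMK}(T_2)$ by the induction hypothesis. Lemma \ref{steps} now gives $h\in\cB_{K'}(T_2)$ with $K'=9LMK$.

\textit{The level $c$ of $G$.} The function $\Phi(\x,z)=G(\x,z\one)$ is $nM$-Lipschitz in $z$, and $\Phi(\cdot,z)\in\cB_K(T_1)$ for each $z$. Since $K'\geq\max(K,nM)$, Lemma \ref{exchange} shows that
$$
P(\x,\y):=G\big(\x,h(\y)\one\big)-c\ \in\ \cB_{45K'^2}(T).
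$$
We claim that $M^2P$ dominates $G-c$. Fix $\y$ and consider the three cases of \eqref{cases}.

In the first case, $G(\sigma\one,\y)=G(\sigma\one,h(\y)\one)=c$. Thus $P(\cdot,\y)$ has a zero, and by Lemma \ref{goursat} each of its zeros is a zero of $G(\cdot,\y)-c$. The claim follows from Lemma \ref{comparison}. In the second case, $G(-\one,\y)=G(-\one,h(\y)\one)=c+d$ with $d>0$. Writing $\rho=|\x+\one|_1$, we get
$$
0<G(\x,\y)-c\leq d+M\rho\leq M^2\big(d+M^{-1}\rho\big)\leq M^2P(\x,\y).
$$
The third case is symmetric to the second.

So for every $c$, the function $G-c$ is dominated by a member of $\cB_{45M^2K'^2}(T)$, and this constant depends on neither $c$ nor $G$. Lemma \ref{steps} gives \eqref{goal}.\qed

\subsection{Counting the constraints that survive}
\begin{proof}[Proof of Corollary \ref{count}]
For a node $\nu$ of $T$, let $A_\nu$ and $B_\nu$ be the sets of leaves of the two sub-trees below it, and let $a_\nu,b_\nu$ be their sizes. Each pair of leaves is split by exactly one node. The relations \eqref{kappa} say that each matrix $(\kappa_{ik})_{i\in A_\nu,k\in B_\nu}$ has the form $(\gamma_i+\gamma_k)$. The number of independent conditions is therefore
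$$
\sum_\nu(a_\nu-1)(b_\nu-1)=\sum_\nu a_\nu b_\nu-\sum_\nu(a_\nu+b_\nu)+(n-1)=\binom n2-S(T)+n-1.
$$

Theorem \ref{main} applies to any cube after rescaling. So the conditions are necessary, and it remains to extend a jet that satisfies them to a local solution of \eqref{four}. Adding a constant and making substitutions $x_i\mapsto ax_i+bx_i^2$ with $a\neq0$ preserves \eqref{four} and the numbers $\kappa_{ij}(\mathbf 0)$. These operations adjust the value, the first derivatives and the pure second derivatives at will. Hence it suffices to find an analytic solution $G$ of \eqref{four} with $G(\mathbf 0)=0$, $\nabla G(\mathbf 0)=\one$ and prescribed values $\kappa_{ij}$ at the origin.

We use induction on $T$, the case of a single leaf being trivial. Choose $\gamma_1,\dots,\gamma_n$ with $\kappa_{ik}=\gamma_i+\gamma_k$ for all pairs split by the root. The numbers $\kappa_{ij}-\gamma_i-\gamma_j$ satisfy \eqref{kappa} and vanish on those pairs. By induction they are realized by a solution $P=G_1(\x)+G_2(\y)$ of \eqref{four}. Define $G$ near the origin by the implicit equation
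$$
G=P\big((1+\gamma_1G)x_1,\dots,(1+\gamma_nG)x_n\big).
$$
Up to terms of order three, $G=P+\big(\sum_ix_i\big)\big(\sum_i\gamma_ix_i\big)$. So $G$ has the prescribed values $\kappa_{ij}$.

Finally, \eqref{four} says that the second fundamental form of a level hypersurface vanishes on the pair of tangent directions lying in the $(x_i,x_j)$- and $(x_k,x_l)$-planes. It is thus a property of the level hypersurfaces alone. The hypersurface $G=c$ is locally a level set of $P((1+\gamma_1c)x_1,\dots,(1+\gamma_nc)x_n)$, which satisfies \eqref{four}. Therefore $G$ does too.
\end{proof}

\section{Analytic function setting}\label{analytic}
The plateaus used in \S\ref{smooth} are not available to analytic functions, and this restores the whole system. The argument is a standard use of degree. For limits of superpositions in three variables, compare \cite{Buc79}.

\begin{proof}[Proof of Proposition \ref{endpoints}]
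Fix a triple as in \eqref{three}, write $(x,y,z)=(x_i,x_j,x_l)$, and freeze the other variables. For a function $F$ and numbers $z,z'\in I$, let $J_F(x,y;z,z')$ be the Jacobian determinant of the planar map
$$
\Psi_F(x,y)=\big(F(x,y,z),F(x,y,z')\big).
$$

(a) For an analytic solution $F$ we have $J_F\equiv0$; cf.\ \cite[\S5.3]{FFJK19}. This is trivial where $(F_x,F_y)(x,y,z)=\mathbf 0$. Elsewhere, \eqref{three} says that the direction of $(F_x,F_y)$ is locally independent of $z$. So $J_F$ vanishes for $z'$ near $z$, and by analyticity for all $z'$. The image of $\Psi_F$ therefore has measure zero.

If $J_G$ were non-zero at an interior point of $I^2$, then by the invariance of degree the image of every continuous map sufficiently close to $\Psi_G$ would contain a disc. Hence $J_G\equiv0$. Differentiating in $z'$ at $z'=z$ gives $G_xG_{yz}=G_yG_{xz}$.

(b) Approximate the nodes by polynomials, uniformly on large compact sets. The resulting superpositions are analytic solutions, so (a) applies.

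(c) Equation \eqref{three} is trivial at a point where $G_x=G_y=0$. Suppose instead that, say, $G_y\neq0$ on a small closed box. A solution $F$ close to $G$ in $C^1$ has $F_y\neq0$ there, so $F_x/F_y$ is independent of $z$ on the box. The same then holds for the limit $G_x/G_y$, which is \eqref{three}.
\end{proof}

\end{document}
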